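# THE COST OF PRIVACY IN FAIR MACHINE LEARNING: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a fairness constraint is imposed on randomized group labels, the fairness violation of the trained model has a larger asymptotic variance than it has with the true labels. The known derivation of this loss goes through the limit theory of solutions to stochastic programs. In this paper, we derive it from the central limit theorem, Taylor's formula and the intermediate value theorem. We show that the law of the violation can be read off from the empirical constraint, without finding the law of the estimator or even its correct rate of convergence.

## 1 INTRODUCTION

A learner who wants to treat demographic groups equally may see group membership only through a privacy mechanism. Under randomized response, exact parity across the reported groups is equivalent to exact parity across the true groups (Mozannar et al., 2020), so privacy leaves the population problem unchanged. Its price is paid in sampling error.

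The paper *The Cost of Privacy in Fair Machine Learning*, cited below as CPF, determines this price. Its main result (CPF, Theorem 3.1) gives the normal limit of the fairness violation with and without privacy, and the ratio of the two variances. The proof first represents the limit of the estimator as the solution of a random quadratic program, by quoting Theorem 6.6.2 of Rubinstein & Shapiro (1993). It then uses a $(3d+4)$-dimensional central limit theorem, two applications of the delta method, and a block inversion of the KKT matrix. At the end, every derivative cancels. A second version of the quoted theorem deals with the slack in the constraint.

We give a proof in which the terms that cancel never appear. The estimator nearly satisfies the empirical constraint, so its true violation is, to first order, minus the sampling error of that constraint. This error is essentially constant within distance $n^{-1/4}$ of the population optimum. Comparison with one feasible point shows that the estimator is that close. The resulting proof is

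1. **elementary:** it uses no perturbation theory for optimization problems, no empirical Lagrange multipliers and no matrix inversion.
2. **unified:** one argument covers true and private labels, with zero or positive slack.

One point about the hypotheses needs care. The proof in CPF uses its smoothness assumption in a locally uniform sense. We use it in the same sense, and need only part of what is used there. We also show that some such reading is unavoidable, because the statement is false if smoothness is required only sample by sample.

Section 2 fixes notation. Section 3 states the theorem and its extensions. Section 4 gives two examples about the hypotheses, and Section 5 concludes. The complete proof of the main theorem is in Appendix A.

### 1.1 RELATED WORK

The relevant literature falls into three parts: fair learning with noisy attributes, generalization of data-dependent constraints, and classical M-estimation.

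Lamy et al. (2019) observed that noise in the sensitive attribute rescales a fairness constraint. Mozannar et al. (2020) studied fair learning under the randomized response mechanism of Warner (1965). The linear-fractional form of the rescaling and the limit theorems in Section 3 are due to CPF. Our contribution is the proof, and we know of no earlier one besides theirs.

On constraint generalization, the closest work is Xue et al. (2022), who obtain normal limits for the values of active inequality constraints under similar assumptions. For equality constraints, Lew et al. (2022) prove convergence of sample average approximations, and Barthakur & Chamon (2025) bound the error in the optimal value.

We borrow two ideas from M-estimation. Evaluating a population estimating equation at an approximate root of the empirical one goes back to Huber (1967). Deducing a rate from quadratic growth and a comparison of objective values is also standard (Pollard, 1985; van der Vaart, 1998, Section 5.8). What we add is that a crude form of the second idea, applied to the Lagrangian, is all that the first requires here.

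## 2 PROBLEM SETUP

### 2.1 PRIVATE SENSITIVE ATTRIBUTES

Let $(X,Y)$ be a labeled example and $A\in\{0,1\}$ its sensitive attribute. The reported attribute $Z$ is obtained by flipping $A$ with probability $\gamma\in[0,1/2)$, independently of $(X,A,Y)$. Write $P$ for expectation and $P_n$ for the average over $n$ IID copies of $(X,A,Z,Y)$. Every integrable $f=f(X,Y)$ satisfies

$$P[f\mathbf 1\{Z=a\}]=(1-\gamma)P[f\mathbf 1\{A=a\}]+\gamma P[f\mathbf 1\{A=1-a\}]. \tag{2.1}$$

### 2.2 LEARNING UNDER A LINEAR-FRACTIONAL CONSTRAINT

Let $\Theta\subset\mathbb R^d$ be compact. We are given a loss $\ell_\theta=\ell(\theta;X,Y)$ and functions $g_\theta=g(\theta;X,Y)$ and $h=h(X,Y)$. For a label $B\in\{A,Z\}$, define

$$F(\theta)=P\ell_\theta,\qquad G^B(\theta)=\frac{P[g_\theta\mathbf 1\{B=1\}]}{P[h\mathbf 1\{B=1\}]}-\frac{P[g_\theta\mathbf 1\{B=0\}]}{P[h\mathbf 1\{B=0\}]}.$$

The denominators are denoted by $b_a=P[h\mathbf 1\{A=a\}]$ and $\widetilde b_a=P[h\mathbf 1\{Z=a\}]$. They are nonzero, as they must be for the constraints to be defined. Replacing $P$ by $P_n$ gives $F_n$ and $G_n^B$.

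The *fairness violation* is $c=G^A$. The population solution and the two estimators are

$$\theta^\star\in\mathop{\arg\min}_{c(\theta)=0}F(\theta),\qquad \widehat\theta_n\in\mathop{\arg\min}_{|G_n^A(\theta)|\le\alpha_n}F_n(\theta),\qquad \widetilde\theta_n\in\mathop{\arg\min}_{|G_n^Z(\theta)|\le\alpha_n}F_n(\theta),$$

where $\theta$ ranges over $\Theta$ and $0\le\alpha_n=o(n^{-1/2})$.

### 2.3 ASYMPTOTIC RELATIVE EFFICIENCY

Suppose $\sqrt n\,c(\widehat\theta_n)$ and $\sqrt n\,c(\widetilde\theta_n)$ have centered normal limits with variances $\sigma^2$ and $\widetilde\sigma^2$. The cost of privacy is then measured by $\mathrm{ARE}(\widetilde\theta_n,\widehat\theta_n)=\sigma^2/\widetilde\sigma^2$.

## 3 THE PRIVACY COST

We first relate the two constraints. Over a common denominator, the numerator of $G^B$ is a $2\times2$ determinant. By (2.1), passing from $A$ to $Z$ multiplies this determinant by $(1-\gamma)^2-\gamma^2=1-2\gamma$. Hence

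$$G^Z=\psi\,c,\qquad \psi=\frac{(1-2\gamma)\,b_0b_1}{\widetilde b_0\widetilde b_1}\ne0. \tag{3.1}$$

This is the factor $\psi_{\rm frac}$ of CPF. The standing assumptions of that paper are the following.

1. **smoothness and concentration:** $\ell_\theta$ and $g_\theta$ are $C^2$ in $\theta$. Their values and gradients at $\theta^\star$ are sub-Gaussian, and so is $h$.
2. **uniqueness:** $\theta^\star$ is unique and interior to $\Theta$, and it has exactly one Lagrange multiplier, that is, one $\lambda^\star$ with $\nabla F(\theta^\star)+\lambda^\star\nabla c(\theta^\star)=0$.
3. **positive definiteness:** the Lagrangian $L=F+\lambda^\star c$ satisfies $\nabla^2L(\theta^\star)\succ0$.

As in the proof in CPF, smoothness is understood locally uniformly. This means that $F$ and $c$ are $C^2$ on a ball $U$ about $\theta^\star$, and that each sampling error $D_n\in\{F_n-F,\ G_n^A-G^A,\ G_n^Z-G^Z\}$ obeys

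$$\nabla D_n(\theta^\star)=O_p(n^{-1/2}),\qquad \sup_{\theta\in U}\frac{\|\nabla D_n(\theta)-\nabla D_n(\theta^\star)\|}{n^{-1/2}+\|\theta-\theta^\star\|}=o_p(1). \tag{3.2}$$

These are item (i) and part of item (v) among the hypotheses of Lemma C.1 in CPF, which that paper takes to be supplied by Assumption 1. Example 4.1 shows that uniformity cannot be omitted.

The usual domination condition is enough for (3.2). Suppose $\|\nabla^2\ell_\theta\|$ and $\|\nabla^2g_\theta\|$ are bounded on a closed ball $U$ by one integrable variable. We may then differentiate twice under $P$, and the central limit theorem gives the first half of (3.2). Averages of functions that are continuous on a compact set and integrably dominated converge uniformly to their means (Jennrich, 1969). Since the denominators do not involve $\theta$, this gives $\sup_U\|\nabla^2D_n\|=o_p(1)$, and the second half follows.

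We can now state the main result (see Appendix A for the proof). Put

$$\pi_a=\mathbb P(A=a),\quad m_a=\mathbb E[h\mid A=a],\quad \widetilde\pi_a=\mathbb P(Z=a),\quad \widetilde m_a=\mathbb E[h\mid Z=a].$$

Since $c(\theta^\star)=0$, the ratio $\kappa=\mathbb E[g_{\theta^\star}\mid A=a]/m_a$ is the same for both groups. Let $u=g_{\theta^\star}-\kappa h$.

**Theorem 3.1** (Privacy cost; CPF, Theorem 3.1). *Suppose that the standing assumptions hold and that $\widehat\theta_n$ and $\widetilde\theta_n$ converge to $\theta^\star$ in probability. Then*

$$\sqrt n\{c(\widehat\theta_n)-c(\theta^\star)\}\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sqrt n\{c(\widetilde\theta_n)-c(\theta^\star)\}\xrightarrow{d}\mathcal N(0,\widetilde\sigma^2),$$

*where*

$$\sigma^2=\sum_{a=0}^1\frac{\operatorname{Var}[u\mid A=a]}{\pi_am_a^2},\qquad \widetilde\sigma^2=\psi^{-2}\sum_{a=0}^1\frac{\operatorname{Var}[u\mid Z=a]}{\widetilde\pi_a\widetilde m_a^2}.$$

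*Moreover, whenever the ratios*

$$r_1=\frac{\pi_0m_0}{\pi_1m_1},\qquad r_2=\frac{\operatorname{Var}[u\mid A=0]/m_0}{\operatorname{Var}[u\mid A=1]/m_1}$$

*are defined,*

$$\mathrm{ARE}(\widetilde\theta_n,\widehat\theta_n)=\frac{(1-2\gamma)^2r_1(r_1+r_2)}{\{\gamma r_1+1-\gamma\}^2\{(1-\gamma)r_1r_2+\gamma\}+\{(1-\gamma)r_1+\gamma\}^2\{\gamma r_1r_2+1-\gamma\}}. \tag{3.3}$$

The proof rests on the expansion

$$\psi\,c(\widetilde\theta_n)=-G_n^Z(\theta^\star)+o_p(n^{-1/2}).$$

To first order, the violation of the trained model is a fixed multiple of the disparity that the fair model $\theta^\star$ happens to show on the training sample. This explains why no derivative of $\ell$ or $g$ appears in the variances.

### 3.1 GENERAL THEORY

The same argument gives both extensions considered in CPF (see Appendix B).

**Multiple demographic groups.** Let $A\in\{0,\dots,K\}$ and $0\le\gamma<1/(K+1)$. Group $a$ is reported as $z$ with probability $Q_{za}$, where $Q_{aa}=1-K\gamma$ and $Q_{za}=\gamma$ for $z\ne a$. Now $G^B$ and $c=G^A$ have $K$ coordinates, the $k$th comparing group $k$ with group $0$. The slack applies to each coordinate, and $\lambda^\star\in\mathbb R^K$.

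**Theorem 3.2** (Several groups; CPF, Theorem 3.2). *With these changes to the hypotheses of Theorem 3.1,*

$$\sqrt n\,c(\widehat\theta_n)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad \sqrt n\,c(\widetilde\theta_n)\xrightarrow{d}\mathcal N(0,\Psi^{-1}\widetilde\Sigma\Psi^{-\top}),$$

*where, for $1\le k,l\le K$,*

$$\Sigma_{kl}=\frac{\operatorname{Var}[u\mid A=0]}{\pi_0m_0^2}+\mathbf 1\{k=l\}\frac{\operatorname{Var}[u\mid A=k]}{\pi_km_k^2},\qquad \Psi_{kl}=\Big(\frac{Q_{kl}}{\widetilde b_k}-\frac{Q_{0l}}{\widetilde b_0}\Big)b_l,$$

*and $\widetilde\Sigma$ is defined like $\Sigma$ with $Z,\widetilde\pi,\widetilde m$ in place of $A,\pi,m$.*

**Missing sensitive attributes.** Return to two groups. Suppose that, given $(X,A,Y)$, the attribute is disclosed with probability $\omega_A>0$. Let $\widetilde\theta_n$ now use only the disclosed attributes in its constraint. Under the same hypotheses for this estimator, the ARE is $(r_1+r_2)/(\omega_1^{-1}r_1+\omega_0^{-1}r_2)$.

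## 4 EXAMPLES

The following examples are not used in the proofs. In both, $h\equiv1$, $X=0$ in group $0$, and $N$ is the number of samples from group $1$.

**Example 4.1** (Smoothness must be uniform). Let $\Theta=[-1,1]$ and $\ell_\theta=(\theta-1)^2$. In group $1$, let $X$ be symmetric with $\mathbb P(|X|>t\mid A=1)=t^{-4}$ for $t\ge1$. Take a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and set

$$g_\theta=\theta\,\mathbf 1\{X\ne0\}+X^3\chi(\theta|X|).$$

The last term is integrable and odd in $X$. So $c(\theta)=\theta$, $\theta^\star=0$, $\lambda^\star=2$ and $L''=2$. The values and gradients at $0$ are bounded. Thus Assumptions 1–3 hold if (3.2) is left out.

The function $g_\theta$ is a difference of two nondecreasing functions of $\theta$ with continuous means. Pointwise convergence of monotone functions to a continuous limit is uniform on $\Theta$, so $G_n^A(\theta)\to\theta$ and $G_n^Z(\theta)\to\psi\theta$ uniformly, almost surely. Both feasible sets are therefore eventually nonempty and shrink to $0$, and both estimators are consistent.

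Given $N\ge1$, consider the event that one sample lies below $-2N^{1/4}$ and all the others satisfy $|X|\le N^{1/4}$. Its probability is $\frac1{32}(1-1/N)^{N-1}\ge\frac1{32e}$. On this event,

$$G_n^A(N^{-1/4})\le N^{-1/4}-8N^{-1/4}<0.$$

If also $G_n^A(1)>0$, which has probability tending to one, then $G_n^A$ has a zero in $(N^{-1/4},1)$. Since $\widehat\theta_n$ is the largest feasible point,

$$\liminf_{n\to\infty}\mathbb P\{c(\widehat\theta_n)\ge n^{-1/4}\}\ge\frac1{32e}.$$

Hence $\sqrt n\,c(\widehat\theta_n)$ is not even tight.

**Example 4.2** (Feasibility and consistency are not enough). Let $\Theta=[-1,1]^2$ and $\ell_\theta=\|\theta\|^2$. In group $1$, let $X$ be symmetric $3/2$-stable, and set $g_\theta=\theta_1\mathbf 1\{X\ne0\}+\theta_2^2X$. Then $c(\theta)=\theta_1$. The Hessians are integrably dominated, and all the assumptions hold, including (3.2).

The sample mean $\bar X$ of group $1$ has exact order $n^{-1/3}$ in probability. The point $(-\bar X/\log^2n,\ 1/\log n)$ is a zero of $G_n^A$ and tends to $\theta^\star=0$. Yet its violation has order $n^{-1/3}/\log^2n$, which is much larger than $n^{-1/2}$. So a proof of Theorem 3.1 in its full generality must use the objective somewhere. Ours does so once, in Step 2.

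## 5 SUMMARY AND DISCUSSION

We have obtained the privacy cost from a central limit theorem at the single point $\theta^\star$ and one comparison of empirical risks. Optimality serves only to place the estimator within $O_p(n^{-1/4})$ of $\theta^\star$. Feasibility then determines the violation.

The proof gives slightly more than was stated. Finite second moments can replace sub-Gaussian tails. Also, an extra $O_p(n^{-1/2})$ in the comparison of risks leaves (A.4) unchanged. The theorem therefore holds for every consistent feasible estimator whose empirical risk is within $O_p(n^{-1/2})$ of the constrained minimum, although such an estimator need not be $\sqrt n$-consistent. A natural next question concerns constraints built from indicators. There the empirical constraint has jumps, and the slack must be large enough to replace the intermediate value theorem.

## REFERENCES

A. Barthakur and L. F. O. Chamon. Learning with statistical equality constraints. *NeurIPS*, 2025. arXiv:2511.14320.

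[CPF] *The Cost of Privacy in Fair Machine Learning.* Manuscript, authors not listed.

P. J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium*, 1:221–233, 1967.

R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40:633–643, 1969.

A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. Noise-tolerant fair classification. *NeurIPS*, 2019. arXiv:1901.10837.

T. Lew, R. Bonalli, and M. Pavone. Sample average approximation for stochastic programming with equality constraints. arXiv:2206.09963, 2022.

H. Mozannar, M. I. Ohannessian, and N. Srebro. Fair learning with private demographic data. *ICML*, 2020. arXiv:2002.11651.

D. Pollard. New ways to prove central limit theorems. *Econometric Theory*, 1:295–313, 1985.

R. Y. Rubinstein and A. Shapiro. *Discrete Event Systems: Sensitivity Analysis and Stochastic Optimization by the Score Function Method.* Wiley, 1993.

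A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60:63–69, 1965.

S. Xue, Y. Sun, and M. Yurochkin. Calibrated data-dependent constraints with exact satisfaction guarantees. *NeurIPS*, 2022. arXiv:2301.06195.

## A PROOF OF THEOREM 3.1

We treat $\widetilde\theta_n$. The claim for $\widehat\theta_n$ is the case $\gamma=0$, in which $Z=A$ and $\psi=1$. Translate so that $\theta^\star=0$, and write $G=G^Z=\psi c$ and $G_n=G_n^Z$. By (3.2) and the mean value theorem, the errors $D_n=F_n-F$ and $D_n=G_n-G$ satisfy

$$|D_n(\theta)-D_n(0)|\le O_p(n^{-1/2})\|\theta\|+o_p(1)\|\theta\|^2\quad\text{uniformly on }U. \tag{A.1}$$

In particular, since $G(0)=0$,

$$G_n(\theta_n)=G(\theta_n)+G_n(0)+o_p(n^{-1/2})\quad\text{whenever }\theta_n=O_p(n^{-1/4}). \tag{A.2}$$

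**Step 1: the empirical constraint at $\theta^\star$.** Subtracting $\kappa$ from both ratios gives

$$G_n(0)=\frac{P_n[u\mathbf 1\{Z=1\}]}{P_n[h\mathbf 1\{Z=1\}]}-\frac{P_n[u\mathbf 1\{Z=0\}]}{P_n[h\mathbf 1\{Z=0\}]}.$$

The two variables $u\mathbf 1\{Z=a\}$ are centered, by the definition of $\kappa$ and (2.1). Their product is zero, so they are uncorrelated. Their variances are $\widetilde s_a=P[u^2\mathbf 1\{Z=a\}]=\widetilde\pi_a\operatorname{Var}[u\mid Z=a]$, and the denominators tend to $\widetilde b_a=\widetilde\pi_a\widetilde m_a$. By the central limit theorem and Slutsky's lemma,

$$\sqrt n\,G_n(0)\xrightarrow{d}\mathcal N\big(0,\ \widetilde s_0/\widetilde b_0^2+\widetilde s_1/\widetilde b_1^2\big)=\mathcal N(0,\psi^2\widetilde\sigma^2). \tag{A.3}$$

**Step 2: the estimator is $O_p(n^{-1/4})$.** We have $\nabla G(0)\ne0$, since otherwise every real number would be a Lagrange multiplier. Fix $v$ with $\nabla G(0)^\top v=1$. By (A.2), (A.3) and Taylor's formula,

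$$G_n(\pm n^{-1/4}v)=\pm n^{-1/4}+O_p(n^{-1/2}).$$

So, with probability tending to one, the continuous function $G_n$ has a zero $\theta_n'$ on the segment between these two points.

This zero is feasible, so $F_n(\widetilde\theta_n)\le F_n(\theta_n')$. Put $\lambda=\lambda^\star/\psi$ and $L_n=F_n+\lambda G_n$, and note that $L=F+\lambda G$. Since $|G_n(\widetilde\theta_n)|\le\alpha_n$,

$$L_n(\widetilde\theta_n)\le L_n(\theta_n')+|\lambda|\alpha_n.$$

Both points tend to $0$ in probability. Apply (A.1) to $L_n-L$ at each of them. The common term $(L_n-L)(0)$ cancels, leaving

$$L(\widetilde\theta_n)-L(0)\le L(\theta_n')-L(0)+O_p(n^{-1/2})+o_p(1)\|\widetilde\theta_n\|^2. \tag{A.4}$$

Because $\nabla L(0)=0$ and $\nabla^2L(0)\succ0$, there are constants $\mu,M>0$ with $\mu\|\theta\|^2\le L(\theta)-L(0)\le M\|\theta\|^2$ near $0$. As $\|\theta_n'\|^2\le\|v\|^2n^{-1/2}$, inequality (A.4) gives $(\mu-o_p(1))\|\widetilde\theta_n\|^2\le O_p(n^{-1/2})$. Hence $\widetilde\theta_n=O_p(n^{-1/4})$.

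**Step 3: the limit law.** By Step 2, (A.2) applies at $\widetilde\theta_n$. Its left side is at most $\alpha_n=o(n^{-1/2})$ in absolute value. Therefore

$$\sqrt n\,c(\widetilde\theta_n)=-\psi^{-1}\sqrt n\,G_n(0)+o_p(1)\xrightarrow{d}\mathcal N(0,\widetilde\sigma^2).$$

**Step 4: the efficiency.** Let $s_a=P[u^2\mathbf 1\{A=a\}]$, so that $\sigma^2=s_0/b_0^2+s_1/b_1^2$. By (3.1) and (A.3),

$$\frac{\sigma^2}{\widetilde\sigma^2}=(1-2\gamma)^2\,\frac{s_0b_1^2+s_1b_0^2}{\widetilde s_0\widetilde b_1^2+\widetilde s_1\widetilde b_0^2}.$$

By (2.1), $\widetilde b_a=(1-\gamma)b_a+\gamma b_{1-a}$ and $\widetilde s_a=(1-\gamma)s_a+\gamma s_{1-a}$. Substituting $b_0=r_1b_1$ and $s_0=r_1r_2s_1$, and cancelling $s_1b_1^2$, gives (3.3). $\square$

## B MULTIPLE GROUPS AND MISSING ATTRIBUTES

*Proof of Theorem 3.2.* Three changes to Appendix A are needed.

First, we replace (3.1). The vector of the $K+1$ group ratios for $Z$ is obtained from the one for $A$ by the matrix $W_{za}=Q_{za}b_a/\widetilde b_z$. The rows of $W$ sum to one, so subtracting the ratio of group $0$ gives $G=\Psi c$. The matrix $W$ is invertible, because $Q$ has eigenvalues $1$ and $1-(K+1)\gamma>0$. If $\Psi x=0$, then $W$ maps $(0,x)$ to a constant vector. Since $W$ fixes constant vectors, $(0,x)$ is itself constant, and $x=0$. Thus $\Psi$ is invertible, and $L=F+\lambda^\top G$ with $\lambda=\Psi^{-\top}\lambda^\star$.

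Second, Step 1 now involves $K+1$ centered, uncorrelated variables $u\mathbf 1\{Z=a\}$. It gives $\sqrt n\,G_n(0)\xrightarrow{d}\mathcal N(0,\widetilde\Sigma)$.

Third, we find the zero in Step 2 differently. Uniqueness of the multiplier means that the Jacobian of $G$ at $0$ has rank $K$. Let $V$ be a right inverse of it. By (A.1), Step 1 and Taylor's formula, $t-G_n(Vt)=O_p(n^{-1/2})$ uniformly on the ball $\|t\|\le n^{-1/4}$ in $\mathbb R^K$. With probability tending to one, this continuous map sends the ball into itself, and then it has a fixed point $t_n$ by Brouwer's theorem. The point $\theta_n'=Vt_n$ is a zero of $G_n$.

The rest of Steps 2 and 3 is unchanged, with $\|\lambda\|_1$ in place of $|\lambda|$. It yields $\sqrt n\,c(\widetilde\theta_n)=-\Psi^{-1}\sqrt n\,G_n(0)+o_p(1)$. $\square$

*Missing attributes.* Let $R$ indicate that the attribute is disclosed. Run Steps 1–3 with $\mathbf 1\{A=a,R=1\}$ in place of $\mathbf 1\{Z=a\}$. Then $G=c$, $\widetilde b_a=\omega_ab_a$ and $\widetilde s_a=\omega_as_a$, so $\widetilde\sigma^2=\sum_a s_a/(\omega_ab_a^2)$. Since $(s_0/b_0^2)/(s_1/b_1^2)=r_2/r_1$, the ARE stated in Section 3.1 follows. $\square$
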